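\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}[section]
\newtheorem*{general}{Theorem 1$'$}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title{Bounding the Error of the Weierstrass Sampler\\ via a Union Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Weierstrass sampler of Wang and Dunson replaces a product of subset posteriors by the product of their kernel smoothings. Its main guarantee is a total variation bound that is quadratic in the bandwidths. In this article, we give a short proof of that bound under the same hypotheses. Total variation can be computed as the excess of either density over the other, and on the side with the larger normalizing constant a union bound is enough. This removes the mixed products and the induction of the original proof, and replaces its factor $2$ by a factor tending to $1$. The multivariate, rejection sampling and higher-order versions are also proved.
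\end{abstract}
{\it Keywords}: Parallel MCMC; Subset posterior; Total variation; Weierstrass product inequality; Weierstrass transform.

\section{Introduction}
When a data set is split across machines, the posterior density can be written as a normalized product of subset posteriors. \citet{WD} make this product easier to sample by smoothing each factor with a kernel. Their Theorem 1, which justifies both of their samplers, bounds the error caused by the smoothing. Its proof exchanges the factors one at a time and controls the intermediate products by induction.

Later work has approached this error from three directions. The first is qualitative: \citet{Rendell} deduce convergence in total variation from Scheff\'e's lemma. The second places conditions on the negative log densities, such as Lipschitz continuity or smoothness and convexity, and gives explicit total variation bounds for Gaussian kernels \citep{VDC,VPD}. The third expands the product over all subsets of its factors. In this way \citet[Lemma 3.1]{MS} find the leading term of the unnormalized error, assuming three bounded and integrable derivatives. These results differ from the theorem of Wang and Dunson in their hypotheses or conclusions, and we know of no simpler proof of it in the literature than the original.

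We give one that uses two known facts, both proved below. One is the classical Weierstrass product inequality \citep[pp.~244--245]{Honsberger}. The other is that, in comparing two normalized densities, one may divide by the larger normalizing constant. An equivalent inequality appears in the stability theory of posteriors; see \citet{Sprungk} and \citet[Proposition 3.5]{CL}. Our contribution is the observation that these two one-sided estimates fit together, so that no intermediate product is needed.

Section 2 explains the idea, and Section 3 states the error bound. Section 4 treats the rejection sampler, and Section 5 compares the two proofs. The Appendix contains all proofs.

\section{Motivation}
Let $f_1,\ldots,f_m$, with $m\ge2$, be the subset posterior densities. For a kernel $K$ and bandwidths $h_i>0$, their Weierstrass transforms are
\[
g_i(\theta)=W_{h_i}^{(K)}f_i(\theta)=\int K(t)f_i(\theta-h_it)\,dt .
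\]
The posterior $f$ and its approximation $\tilde f$ are defined by
\[
F=\prod_{i=1}^m f_i,\quad C=\int F,\quad f=\frac FC;
\qquad
G=\prod_{i=1}^m g_i,\quad C_W=\int G,\quad \tilde f=\frac G{C_W}.
\]
We assume $C>0$, so that the posterior exists.

Taylor's formula makes each $g_i-f_i$ uniformly small, and the problem is to pass from the factors to the normalized products. The original proof starts from
\[
|F-G|\le\sum_{i=1}^m|f_i-g_i|\prod_{j<i}f_j\prod_{j>i}g_j .
\]
The right side mixes smoothed and unsmoothed factors. Estimating it leads to shorter mixed products, and hence to a recursion over pairs of nested subsets of $\{1,\ldots,m\}$.

However, a bound on $|F-G|$ is more than is needed. Write $x_+=\max(x,0)$. Since $f$ and $\tilde f$ both integrate to one, their total variation distance is
\begin{equation}\label{eq:tv}
\|f-\tilde f\|=\frac12\int|f-\tilde f|=\int(f-\tilde f)_+=\int(\tilde f-f)_+ .
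\end{equation}
If $C\ge C_W$, then $f-\tilde f\le(F-G)/C$, so only $(F-G)_+$ matters. A union bound controls this by products of the $f_j$ alone. If $C_W\ge C$, the two families exchange roles.

\section{Preliminaries}
Let $K$ be a probability density on $\R$ with mean zero and finite variance $\kappa$. The constants of \citet{WD} are
\[
M=\max_i\sup f_i,\qquad M_2=\max_i\sup|f_i''|,\qquad
r_0=\frac{MA}{C},\qquad r_1^2=\frac{2M}{M_2\kappa},
\]
where $A=\max_i\int\prod_{j\ne i}f_j$. Note that $A>0$, because $C\le MA$. The following is their Theorem 1, with an explicit $c_0$ and a sharper middle term.

\begin{theorem}\label{thm:1}
Suppose that the $f_i$ are twice differentiable and that $M$ and $M_2$ are finite. Then $C_W<\infty$ for all bandwidths. Put
\[
h^2=\sum_{i=1}^m h_i^2,\qquad c_0=r_1^{-2}\max\{2r_0,\;M^{m-2}/A\}.
\]
If $h^2\le c_0^{-1}$, then $\tilde f$ is a proper density and
\begin{equation}\label{eq:main}
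\|f-\tilde f\|\le(1+c_0h^2)\,r_0r_1^{-2}h^2\le 2r_0r_1^{-2}h^2 .
\end{equation}
\end{theorem}

On $\R^p$, the $j$th coordinate of $f_i$ is smoothed with a kernel $K_j$ and a bandwidth $h_{ij}$. Write $H_i=\operatorname{diag}(h_{i1}^2,\ldots,h_{ip}^2)$.

\begin{corollary}[Multivariate case]\label{cor:1}
Let $K_1,\ldots,K_p$ be probability densities with mean zero and variance at most $\kappa$. Theorem \ref{thm:1} holds on $\R^p$ with $h^2=\sum_i\operatorname{tr}(H_i)$ and $M_2=\max_{i,j}\sup|\partial^2f_i/\partial\theta_j^2|$.
\end{corollary}

Wang and Dunson also state a version for arbitrary H\"older smoothness and kernel order. We prove it in the Appendix as Theorem 1$'$.

\section{Weierstrass rejection sampling}
Suppose that $K\le c$, and fix an index $i$. The rejection sampler draws $\theta_j\sim f_j$ independently and keeps $\theta_i$ with probability $\prod_{j\ne i}c^{-1}K\{(\theta_j-\theta_i)/h_j\}$. This amounts to smoothing every factor except the $i$th. We thus obtain Theorem 3 of \citet{WD}, with the bandwidth condition it inherits from Theorem 1 written out.

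\begin{theorem}\label{thm:rej}
Under the hypotheses of Theorem \ref{thm:1}, if $h'^2=\sum_{j\ne i}h_j^2\le c_0^{-1}$, then the density $q$ of an accepted draw satisfies $\|f-q\|\le2r_0r_1^{-2}h'^2$.
\end{theorem}

\section{Concluding remarks}
The original proof and ours begin with the same Taylor estimate. The original then introduces the worst error $\delta_k$ over mixed products of $k$ factors, derives a recursion for it, treats $\delta_2$ separately and closes an induction. It finishes by bounding $|C-C_W|$ and applying the triangle inequality. Here these steps are replaced by a choice of side in \eqref{eq:tv} and one inequality between volumes of boxes, applied to $m$ factors and to $m-1$ factors. Normalization produces no additional error term. The argument after the Taylor estimate does not use convolution, so it also applies to other uniformly accurate density approximations of the subset posteriors.

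We have considered only the approximation error. The convergence of the refinement step, which is the subject of Theorem 2 of \citet{WD}, is a separate question.

\section*{Appendix}
\subsection*{Proof of Theorem 1}
For a nonempty $I\subset\{1,\ldots,m\}$, write $f_I=\prod_{i\in I}f_i$ and $g_I=\prod_{i\in I}g_i$. The first lemma is the Weierstrass product inequality in homogeneous form.

\begin{lemma}\label{lem:box}
For nonnegative numbers $a_1,\ldots,a_n$ and $b_1,\ldots,b_n$,
\[
\Big(\prod_i a_i-\prod_i b_i\Big)_+\le\sum_i(a_i-b_i)_+\prod_{j\ne i}a_j .
\]
\end{lemma}
\begin{proof}[\textbf{Proof of Lemma \ref{lem:box}}]
The box $Q=\prod_i[0,a_i]$ is covered by the box $\prod_i[0,b_i]$ and the $n$ slabs $\{x\in Q:x_i>b_i\}$. Compare volumes.
\end{proof}

\begin{lemma}\label{lem:stab}
Let $f_i,g_i$ be any probability densities on $\R^p$ that are bounded by $M$ and satisfy $|f_i-g_i|\le\eps_i$. Keep the notation $F,G,C,C_W,f,\tilde f,A$, with $C>0$, and put $\eps=\sum_i\eps_i$. Then $C_W<\infty$. If $\eps A<C$, then $C_W>0$ and
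\[
\|f-\tilde f\|\le\frac{\eps\,(A+\eps M^{m-3})}{C}.
\]
\end{lemma}
\begin{proof}[\textbf{Proof of Lemma \ref{lem:stab}}]
A product of $s\ge1$ of these densities has integral at most $M^{s-1}$, so $C_W<\infty$. Let $B=\max_{|I|=m-1}\int g_I$. Integrating Lemma \ref{lem:box} gives
\[
\int(F-G)_+\le\eps A,\qquad \int(G-F)_+\le\eps B .
\]
In particular, $C_W\ge C-\eps A>0$. If $C\ge C_W$, then $f-\tilde f\le(F-G)/C$. Otherwise $\tilde f-f\le(G-F)/C_W\le(G-F)_+/C$. In either case, \eqref{eq:tv} yields
\begin{equation}\label{eq:key}
\|f-\tilde f\|\le\eps\max(A,B)/C .
\end{equation}
If $m=2$, then $B=A=1$. If $m\ge3$ and $|I|=m-1$, then Lemma \ref{lem:box} gives
\[
\int g_I\le\int f_I+\sum_{i\in I}\eps_i\int g_{I\setminus\{i\}}\le A+\eps M^{m-3}.
\]
Thus $B\le A+\eps M^{m-3}$, and the claim follows from \eqref{eq:key}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:1}}]
Each $g_i$ is an average of translates of $f_i$, hence a density bounded by $M$. Integrate Taylor's inequality $|f_i(\theta-h_it)-f_i(\theta)+h_itf_i'(\theta)|\le M_2h_i^2t^2/2$ against $K$. The linear term vanishes, which leaves
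\begin{equation}\label{eq:taylor}
|g_i-f_i|\le\eps_i:=\tfrac12M_2\kappa h_i^2=Mr_1^{-2}h_i^2 .
\end{equation}
By the choice of $c_0$, we have $\eps A/C=r_0r_1^{-2}h^2\le1/2$ and $\eps M^{m-3}/A\le c_0h^2\le1$ whenever $h^2\le c_0^{-1}$. Lemma \ref{lem:stab} now gives all the assertions.
\end{proof}

\noindent\textbf{\em Remarks:} The proof of Theorem \ref{thm:1} is complete. We add two comments on its statement.

(i) By Tonelli's theorem, $C_W$ is also the mass of the joint density $\prod_i h_i^{-1}K\{(\theta-t_i)/h_i\}f_i(t_i)$ used by the sampler. It is positive for all bandwidths if $K$ is positive near zero, since then $g_i>0$ wherever $f_i>0$. For a general kernel, only finiteness holds for all bandwidths. For example, let $f_1=f_2$ be supported in $[-1,1]$, let $K$ be supported in $\{1\le|t|\le2\}$, and take $h_1=1$, $h_2=5$. Then $g_1g_2=0$.

(ii) The original theorem asserts only that some $c_0$ exists, but its proof produces one in terms of $C_k=\max_{|I|=k}\int f_I$. A threshold of that form also follows from \eqref{eq:key}. Let $B_k=\max_{|I|=k}\int g_I$ and $\lambda=\max_{2\le k\le m}C_{k-1}/C_k$. Lemma \ref{lem:box} gives $B_k\le C_k+\eps B_{k-1}$, and $B_1=C_1=1$. If $\lambda\eps\le1/2$, then $\eps A\le C/2$ and
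\[
B\le\sum_{s=0}^{m-2}\eps^sC_{m-1-s}\le A\sum_{s\ge0}(\lambda\eps)^s\le2A .
\]
So the bound $2r_0r_1^{-2}h^2$ also holds with $c_0=2M\lambda r_1^{-2}$. In units where $r_1=1$, the original induction requires $c_0$ to be the maximum of $2M^2/C_3$ and the ratios $2MC_k/C_{k+1}$, $2\le k<m$ (the factors $2$ are printed there in the denominators). This maximum is at least $2M\lambda$, because $C_3\le MC_2$.

\subsection*{Proofs of Corollary 3.1 and Theorem 2}
\begin{proof}[\textbf{Proof of Corollary \ref{cor:1}}]
Fix $i$, and let $W_j$ smooth the $j$th coordinate with kernel $K_j$ and bandwidth $h_{ij}$. Then $g_i=W_1\cdots W_pf_i$ is a density bounded by $M$, and
\[
g_i-f_i=\sum_{j=1}^pW_1\cdots W_{j-1}(W_jf_i-f_i).
\]
No $W_j$ increases the supremum norm. Applying \eqref{eq:taylor} in each coordinate therefore gives $|g_i-f_i|\le Mr_1^{-2}\operatorname{tr}(H_i)$, and Lemma \ref{lem:stab} applies as before.
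\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:rej}}]
Integrating out the $\theta_j$ with $j\ne i$ shows that
\[
q(\theta)\propto f_i(\theta)\prod_{j\ne i}\int K(t)f_j(\theta+h_jt)\,dt .
\]
The reflected kernel $K(-t)$ has mean zero and variance $\kappa$, so each factor with $j\ne i$ satisfies \eqref{eq:taylor}. Apply Lemma \ref{lem:stab} with $g_i=f_i$ and $\eps_i=0$. The lemma also shows that the acceptance probability is positive.
\end{proof}

\subsection*{General smoothness and kernel order}
Let $\alpha>0$ and $l=\lfloor\alpha\rfloor$. Suppose that the densities $f_i$ on $\R$ are bounded by $M$ and satisfy $|f_i^{(l)}(x)-f_i^{(l)}(y)|\le L|x-y|^{\alpha-l}$. Let $K$ be an integrable kernel of order $k\ge1$, that is,
\[
\int K=1,\qquad \int t^jK(t)\,dt=0\quad(1\le j<k),\qquad \int|t^kK(t)|\,dt<\infty .
\]
Put $\gamma=\min(\alpha,k)$. Let $M_\gamma=L$ if $\alpha<k$, and let $M_\gamma=\max_i\sup|f_i^{(k)}|<\infty$ otherwise. Define
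\[
\kappa_\gamma=\int|t|^\gamma|K(t)|\,dt,\qquad
r_1^\gamma=\frac{\lfloor\gamma\rfloor!\,M}{M_\gamma\kappa_\gamma},\qquad
h^\gamma=\sum_{i=1}^m h_i^\gamma .
\]
This is the $r_1$ used in the proof of \citet{WD}; their statement retains the second-order constants $2$ and $M_2$ in place of $\lfloor\gamma\rfloor!$ and $M_\gamma$. A kernel of order $k>2$ takes negative values, so $\tilde f$ may be signed. We still define $\|f-\tilde f\|$ by \eqref{eq:tv}, whose equalities need only $\int f=\int\tilde f$.

\begin{general}
The function $G$ is integrable for all bandwidths. There is $c_0>0$ such that $h^\gamma\le c_0^{-1}$ implies $C_W>0$ and $\|f-\tilde f\|\le2r_0r_1^{-\gamma}h^\gamma$.
\end{general}

\begin{proof}[\textbf{Proof of Theorem 1$'$}]
Expand $f_i(\theta+s)$ about $\theta$ to degree $\min(l,k-1)$. The remainder is $s^kf_i^{(k)}(\xi)/k!$ if $\alpha\ge k$, and $s^l\{f_i^{(l)}(\xi)-f_i^{(l)}(\theta)\}/l!$ if $\alpha<k$, for some $\xi$ with $|\xi-\theta|\le|s|$. Its modulus is at most $M_\gamma|s|^\gamma/\lfloor\gamma\rfloor!$. Setting $s=-h_it$ and integrating against $K$ gives
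\[
e_i:=|g_i-f_i|\le\eps_i:=Mr_1^{-\gamma}h_i^\gamma,
\]
so that $\eps A/C=r_0r_1^{-\gamma}h^\gamma$. If $K\ge0$, Lemma \ref{lem:stab} finishes the proof.

For signed $K$, we make the same two applications of Lemma \ref{lem:box} to the majorants $u_i=f_i+e_i$. These are integrable and satisfy $|g_i|\le u_i\le N:=M(2+\int|K|)$, so $G$ is integrable. Multiplying out $G=\prod_i\{f_i+(g_i-f_i)\}$ shows that $|G-F|\le\prod_iu_i-F$. Hence
\[
|G-F|\le\sum_i\eps_i\prod_{j\ne i}u_j
\le\sum_i\eps_i\Big(\prod_{j\ne i}f_j+N^{m-2}\sum_{j\ne i}e_j\Big).
\]
As $h\to0$, continuity of translation in $L_1$ and dominated convergence give
\[
\int e_j\le\int|K(t)|\,\|f_j(\cdot-h_jt)-f_j\|_{L_1}\,dt\longrightarrow0 .
\]
Therefore $\int|G-F|\le\eps\{A+o(1)\}$, and $C_W\to C>0$. Take $h$ small enough that $C_W>0$. Since $F\ge0$, we have $f-\tilde f\le(F-G)/C_W$ when $C\ge C_W$, and $\tilde f-f\le(G-F)/C_W$ otherwise. By \eqref{eq:tv},
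\[
\|f-\tilde f\|\le\frac1{C_W}\int|G-F|\le\{1+o(1)\}\,r_0r_1^{-\gamma}h^\gamma ,
\]
and the factor in braces is at most $2$ for all sufficiently small $h$.
\end{proof}

\end{document}
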